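\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\operatorname{val}}

\title[Moment-SDP formulations for fully adjustable problems]{Exact Moment-SDP Formulations and Sharp Convergence Rates for Fully Adjustable Robust Two-Stage Multiobjective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider robust two-stage multiobjective problems with SOS-convex data and spectrahedral uncertainty, and place no restriction on the form of the second-stage decision rule. The moment-SDP of Jiang, Hong and Yang, which is exact for affine rules, is the first level of a hierarchy whose $k$-th level uses rules of degree $k$. We characterize the uncertainty sets for which every solvable weighted-sum problem is solved exactly at a finite level. They include all products of ellipsoids and simplices. For these sets, every Geoffrion properly efficient first-stage decision is recovered with its objective vector, and no Slater condition is needed. For the remaining sets we determine the worst-case error under a Slater condition. It decays geometrically if all normal cones are simplicial, and it has exact order $k^{-2}$ otherwise.
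\end{abstract}

\maketitle

\section{Introduction}

Planning problems often involve several competing criteria and data that become known only after a first decision has been taken. Adjustable robust optimization \cite{BGGN} models this by letting a second decision depend on the observed data. For computation, this dependence is usually required to be affine. A solution that is efficient among affine rules may, however, be far from efficient among all rules.

We study the fully adjustable robust two-stage convex polynomial multiobjective problem
\begin{align*}
\min_{x\in\R^n,\ y(\cdot)}\quad&\bigl(F_1(x,y),\ldots,F_p(x,y)\bigr)\tag{FTCP}\label{FTCP}\\
\text{s.t.}\quad&g_j(x,u)+\theta_j^\top y(u)\le0,\quad j=1,\ldots,q,\ \forall u\in U,
\end{align*}
where
\[
F_r(x,y):=\sup_{u\in U}\bigl\{f_r(x,u)+v_r^\top y(u)\bigr\}.
\]
The polynomials $f_r,g_j$ are affine in $u$, and convex in $x$ for each $u\in U$. The vectors $v_r,\theta_j\in\R^m$ are fixed. The rule $y:U\to\R^m$ is an arbitrary bounded map; boundedness serves only to keep the objectives finite. The uncertainty set is a bounded spectrahedron
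\[
U:=\Bigl\{u\in\R^s\ \Big|\ H(u):=H_0+\sum_{\ell=1}^su_\ell H_\ell\succeq0\Bigr\},
\]
with symmetric $\kappa\times\kappa$ matrices $H_\ell$. As in \cite[Theorem~4.2]{JHY}, we assume throughout that $H(u)\succ0$ for some $u$.

Jiang, Hong and Yang \cite[Theorem~4.2]{JHY} treat \eqref{FTCP} under the restriction $y(u)=y^0+Wu$. For SOS-convex data they give an exact moment-SDP for each positive weighted sum, and they recover the Geoffrion properly efficient solutions of the restricted problem. The restriction is essential. Affine rules are optimal on simplices \cite{BG}, and Lecl\`ere \cite{Lec} showed that simplices are the only compact convex sets on which they are optimal for all data. Quadratic rules for SOS-convex constraints are studied in \cite{DCJL}. SDP hierarchies built on polynomial rules go back to Bertsimas, Iancu and Parrilo \cite{BIP}. Alternatively, Fourier--Motzkin elimination removes $y$ exactly \cite{ZHS}, but it can produce exponentially many constraints.

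The closest structural results come from convex geometry. Aubrun, M\"uller-Hermes and Pl\'avala \cite{AMP} proved that the extendibility hierarchy for tensor products of cones stops at a fixed level, for every choice of the other cone, precisely over products of simplices. Zeiss et al.\ \cite{ZKSP} bounded the error of that hierarchy by $O(k^{-1/2})$. Winter and Baumbach \cite{WB} classified the polytopes that have polynomial barycentric coordinates. To our knowledge, neither the exact optimality of polynomial rules on ellipsoids nor their sharp convergence rate on general sets was known. This leads us to ask how far \cite[Theorem~4.2]{JHY} extends once the affine restriction is dropped.

\subsection*{Contributions}
We construct moment-SDPs indexed by the degree $k$ of the rule. Level $k=1$ is the formulation of \cite{JHY}. Level $k$ has one moment matrix and $p+q$ semidefinite blocks of order $\binom{\kappa^2+k}{k}$. Its behavior is governed by two conditions on $U$:
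\begin{itemize}
\item[(N)] Every normal cone of $U$ is simplicial, that is, generated by linearly independent vectors.
\item[(A)] If the affine hulls of finitely many exposed faces of $U$ have a common point, then so do the faces.
\end{itemize}
For SOS-convex data we prove the following.
\begin{itemize}
\item[(C1)] Under (N) and (A), each solvable weighted-sum scalarization of \eqref{FTCP} is solved exactly at a finite level. Every Geoffrion properly efficient solution is recovered, up to replacing its rule by a polynomial rule with the same objective vector. No Slater condition is required. The level depends on the instance.
\item[(C2)] For every $U$, the error of a solvable instance satisfying a Slater condition is $O(s^5\kappa^8k^{-2})$. The data enter through an explicit factor in which $n$, $m$ and $q$ do not appear. Under (N), the error decays geometrically.
\item[(C3)] These results are sharp in $k$ for each individual $U$. If (A) fails, some instance converges no faster than geometrically. If (N) fails, some instance has error of order $k^{-2}$. Both lower bounds apply to all polynomial rules, however their feasibility is certified.
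\end{itemize}

\subsection*{Outline}
Sect.~\ref{sect:2} fixes the solution concepts and the cones of certificates. Sect.~\ref{sect:3} constructs polynomial barycentric coordinates on $U$. Sect.~\ref{sect:4} proves the exactness, recovery and convergence results, shows that they are sharp, and gives examples. Sect.~\ref{sect:5} concludes.

\section{Preliminaries}\label{sect:2}

We write $\R[u]_k$ for the polynomials of degree at most $k$, $\Sigma[\cdot]$ for the cone of sums of squares, and $\langle X,Y\rangle:=\operatorname{tr}(X^\top Y)$. Vector inequalities are componentwise. The letter $C$ denotes absolute constants, which may change from line to line. We use the standard fact that the integral of a function with values in a finite-dimensional convex cone belongs to that cone.

Let $\mathcal F$ be the feasible set of \eqref{FTCP}, and let $F:=(F_1,\ldots,F_p)$.

\begin{definition}[Geoffrion properly efficient solution]
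Let $(x^*,y^*)\in\mathcal F$ and $t^*:=F(x^*,y^*)$. The pair $(x^*,y^*)$ is Geoffrion properly efficient if there is $M>0$ with the following property. Whenever $t\in F(\mathcal F)$ and $t_r<t_r^*$, some index $r'$ satisfies $t_r^*-t_r\le M(t_{r'}-t_{r'}^*)$.
\end{definition}

For $\alpha\in\R^p_{++}$, consider the scalarization
\[
\val(\alpha):=\inf\{\alpha^\top F(x,y)\mid(x,y)\in\mathcal F\}.\tag{$\mathrm{FTCP}_\alpha$}\label{FTCPa}
\]

\begin{proposition}\label{prop:geoffrion}
A point of $\mathcal F$ is Geoffrion properly efficient if and only if it solves \eqref{FTCPa} for some $\alpha\in\R^p_{++}$.
\end{proposition}

\begin{proof}
Neither property changes when $F(\mathcal F)$ is replaced by the convex set $F(\mathcal F)+\R^p_+$. Apply Geoffrion's scalarization theorem \cite{Geo} to the identity map on this set.
\end{proof}

We translate $U$ so that its centroid is the origin. Strict feasibility then gives $H_0\succ0$, and after a congruence we may take $H_0=I$. The classical inclusion $-U\subseteq sU$ gives $H(-u/s)\succeq0$ for $u\in U$. Hence
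\begin{equation}\label{eq:beta}
0\preceq H(u)\preceq\beta I\quad(u\in U),\qquad\beta:=s+1.
\end{equation}

\begin{definition}[Certificate cones]
Let $X$ be a symmetric $\kappa\times\kappa$ matrix of variables, and let $V$ be a full $\kappa\times\kappa$ matrix of variables. Define
\[
\T_k:=\bigl\{P(H(u))\ \big|\ P\in\R[X]_k,\ P(VV^\top)\in\Sigma[V]\bigr\},\qquad\T:=\bigcup_{k\ge1}\T_k.
\]
\end{definition}

These are nested convex cones of polynomials that are nonnegative on $U$, and $\T_k\T_{k'}\subseteq\T_{k+k'}$. They are unchanged by congruences of $H$. Membership in $\T_k$ is expressed by linear equations and one positive semidefinite Gram matrix of order $\binom{\kappa^2+k}{k}$. For $R\in\R[V]$, put
\[
\mathcal ER(u):=\int R\bigl(H(u)^{1/2}O\bigr)\,dO\qquad(u\in U),
\]
where $dO$ is the Haar probability measure on the orthogonal group.

\begin{lemma}\label{lem:cones}
\leavevmode
\begin{itemize}
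\item[(i)] $\T_1=\{c+\langle Z,H(u)\rangle\mid c\ge0,\ Z\succeq0\}$, and this is the cone of all affine functions that are nonnegative on $U$.
\item[(ii)] If $P\in\R[u]_k$, then $P^2\in\T_{2k}$. Every polynomial that is strictly positive on $U$ lies in $\T$.
\item[(iii)] Let $a\in\T_1$, and let $P\in\R[u]$ vanish on $\{u\in U\mid a(u)=0\}$. Then $ca\pm P^{2j}\in\T$ for some $c>0$ and some integer $j\ge0$.
\item[(iv)] $\mathcal ER$ is a polynomial in $u$. If $R\in\Sigma[V]$ has degree at most $2k$, then $\mathcal ER\in\T_k$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The polynomial $c+\langle Z,VV^\top\rangle$ is SOS exactly when $c\ge0$ and $Z\succeq0$. The second claim is SDP strong duality under strict feasibility.

(ii) Since $U$ is bounded, $H_1,\ldots,H_s$ are linearly independent. Thus $u$ is an affine function of $H(u)$, which gives the claim on squares. By the Cauchy--Binet formula, the principal minors of $H(u)$ lie in $\T$. So $\T$ contains the preordering that they generate. These minors define the compact set $U$. By Schm\"udgen's theorem \cite{Sch}, their preordering contains every polynomial that is strictly positive on $U$.

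(iii) The Positivstellensatz \cite[Theorem~4.4.2]{BCR} gives $P^{2j}+\sigma=aR$, with $\sigma$ in that preordering and $R\in\R[u]$. Take $c>\max_U|R|$. Then $ca-P^{2j}=(c-R)a+\sigma\in\T$, and clearly $ca+P^{2j}\in\T$.

(iv) The polynomial $\int R(VO)\,dO$ is orthogonally invariant. By the first fundamental theorem for the orthogonal group \cite{Weyl}, it equals $P(VV^\top)$ for some $P$ with $2\deg P\le\deg R$. Hence $\mathcal ER=P(H(u))$. If $R$ is SOS, then so is its average.
\end{proof}

We also use four classical univariate facts; see \cite{BE}. Let $P$ have degree at most $k$.
\begin{itemize}
\item (Markov--Luk\'acs) If $P\ge0$ on $[t_0,t_1]$, then $P=\sigma_0+(t-t_0)(t_1-t)\sigma_1$, where $\sigma_0,\sigma_1$ are SOS and both summands have degree at most $2k$.
\item (Markov) $\max_{[0,1]}|P'|\le2k^2\max_{[0,1]}|P|$.
\item (Chebyshev) $|P(t)|\le(2|t|)^k\max_{[-1,1]}|P|$ for $|t|\ge1$.
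\item (Bernstein) A trigonometric polynomial $R$ of degree at most $k$ satisfies $\|R'\|_\infty\le k\|R\|_\infty$.
\end{itemize}

\section{Polynomial Coordinates for Spectrahedral Uncertainty Sets}\label{sect:3}

A decision rule can be built by writing $u$ as a convex combination of finitely many scenarios and combining their recourse decisions with the same weights \cite{BG,BOWZ}. This section constructs such weights in $\T_k$.

Write $[u]:=(1,u)\in\R^{s+1}$. For $Q\supseteq U$, let $\M_k(Q)$ be the convex cone of finite sums $\sum_i\lambda_i(u)[z_i]$ with $\lambda_i\in\T_k$ and $z_i\in Q$. Thus $[u]+\eta[0]\in\M_k(Q)$ means that
\begin{equation}\label{eq:coords}
\sum_i\lambda_i(u)=1+\eta,\qquad\sum_i\lambda_i(u)z_i=u
\end{equation}
for some such $\lambda_i$ and $z_i$. This property persists when $\eta$, $k$ or $Q$ is enlarged.

\begin{theorem}[Polynomial coordinates]\label{thm:coords}
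\leavevmode
\begin{itemize}
\item[(i)] There is an absolute constant $C_0$ such that $[u]+\eta_k[0]\in\M_k(U)$ for all $k\ge1$, where $\eta_k:=C_0s^5\kappa^8k^{-2}$.
\item[(ii)] Suppose that {\rm(N)} holds, and let $Q\supseteq U$ be a polyhedron. Then there are $c>0$ and $\gamma\in(0,1)$ such that $[u]+c\gamma^k[0]\in\M_k(Q)$ for all $k\ge1$.
\item[(iii)] Suppose that {\rm(N)} and {\rm(A)} hold, and let $Q\supseteq U$ be a polyhedron. Then $[u]\in\M_k(Q)$ for some $k$.
\end{itemize}
\end{theorem}

The proof uses four lemmas. The first gives a starting point and a way to reduce $\eta$.

\begin{lemma}\label{lem:restart}
\leavevmode
\begin{itemize}
\item[(i)] $[u]+s^2[0]\in\M_1(U)$.
\item[(ii)] Suppose that $1-D$ and $D-1+\gamma$ lie in $\T_{k'}$, and that $D[u]+\eta'[0]\in\M_{k'}(Q)$. If $\eta\ge0$ and $[u]+\eta[0]\in\M_k(Q)$, then $[u]+(\eta'+\gamma\eta)[0]\in\M_{k+k'}(Q)$.
\end{itemize}
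\end{lemma}

\begin{proof}
(i) Choose $z_1,\ldots,z_s\in U\cap(-U)$ maximizing $|\det(z_1,\ldots,z_s)|$, and write $u=\sum_ic_i(u)z_i$. By Cramer's rule, $|c_i|\le1$ on $U\cap(-U)$. This set contains $U/s$, so $s\pm c_i\in\T_1$. Finally,
\[
[0]+\sum_{i=1}^s\Bigl(\frac{s+c_i(u)}2[z_i]+\frac{s-c_i(u)}2[-z_i]\Bigr)=[u]+s^2[0].
\]

(ii) The required vector equals
\[
\bigl(D[u]+\eta'[0]\bigr)+(1-D)\bigl([u]+\eta[0]\bigr)+\eta(D-1+\gamma)[0].\qedhere
\]
\end{proof}

Let $\mathcal C_d$ be the convex cone generated by the products $\prod_{i=1}^NP_i(\xi_i)$, where each $P_i$ has degree at most $d$ and is nonnegative on $[-1,1]$. The next lemma uses Jackson kernels. Its second part is the kernel-inversion argument of \cite{FF,LS}.

\begin{lemma}\label{lem:cube}
\leavevmode
\begin{itemize}
\item[(i)] Let $M\ge1$ be an integer and let $B\ge1/M$. Suppose that $G:[-1,1]^N\to(0,\infty)$ satisfies
\[
G(\xi')\le(1+B\|\xi'-\xi\|)^{2M}G(\xi)\quad\text{for all }\xi,\xi'.
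\]
Then $G/2\le P\le2G$ on $[-1,1]^N$ for some $P\in\mathcal C_d$ with $d\le CM^2B\sqrt N$.
\item[(ii)] Suppose that $P$ has degree at most $d\ge1$ in each variable and that $1/64\le P\le1$ on $[-1,1]^N$. Then $P\in\mathcal C_{d'}$ for some $d'\le Cd\sqrt N$.
\end{itemize}
\end{lemma}

\begin{proof}
For an integer $\nu\ge1$, let $\zeta_1,\ldots,\zeta_N$ be independent random variables on $[-\pi,\pi]$ whose density $K(t)$ is proportional to
\[
\left(\frac{\sin(\nu t/2)}{\nu\sin(t/2)}\right)^{2M+2}.
\]
This is an even trigonometric polynomial of degree at most $(M+1)\nu$. The fraction has absolute value at most $\min\{1,\pi/(\nu|t|)\}$, and it is at least $2/\pi$ for $|t|\le\pi/\nu$. Therefore
\[
\mathbb E\zeta_1^{2M}\le2(\pi/2)^{2M+2}(\pi/\nu)^{2M}\le(11/\nu)^{2M}.
\]
By Minkowski's inequality, $(\mathbb E\|\zeta\|^{2M})^{1/(2M)}\le11\sqrt N/\nu$.

For continuous $G$, with cosines taken componentwise, define
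\begin{align*}
\mathcal KG(\cos\vartheta)&:=\mathbb E\,G(\cos(\vartheta+\zeta))\\
&=\int_{[0,\pi]^N}G(\cos t)\prod_{i=1}^N\bigl(K(t_i-\vartheta_i)+K(t_i+\vartheta_i)\bigr)\,dt.
\end{align*}
Each factor is a nonnegative polynomial in $\cos\vartheta_i$. Hence $\mathcal KG\in\mathcal C_{(M+1)\nu}$ whenever $G\ge0$.

(i) Take $\nu=\lceil44MB\sqrt N\rceil$. Then
\[
\mathbb E(1+B\|\zeta\|)^{2M}\le\bigl(1+\tfrac1{4M}\bigr)^{2M}<2.
\]
Jensen's inequality gives $\mathbb E(1+B\|\zeta\|)^{-2M}>1/2$. Since the cosine is $1$-Lipschitz, $P:=\mathcal KG$ has the required bounds.

(ii) Take $M=1$ and $\nu=\lceil88d\sqrt N\rceil$. Consider the polynomials of degree at most $d$ in each variable, with the supremum norm on the cube. On this space, $\mathcal K$ is a product of $N$ contractions $\mathcal K_i$, one for each variable. Since $\mathbb E\zeta_i=0$, Taylor's formula and Bernstein's inequality give $\|\mathcal K_i-\mathrm{Id}\|\le\frac12d^2(11/\nu)^2$. Thus $\|\mathcal K-\mathrm{Id}\|\le1/128$ and $\|\mathcal K^{-1}-\mathrm{Id}\|\le1/127$. It follows that $\mathcal K^{-1}P\ge0$ on the cube, so $P=\mathcal K(\mathcal K^{-1}P)\in\mathcal C_{2\nu}$.
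\end{proof}

The third lemma is the main step toward Theorem~\ref{thm:coords}(i). It is a polynomial version of the barycentric coordinates for convex sets of Warren et al.\ \cite{WSHD}. By Lemma~\ref{lem:restart}, we only need to invert their normalizing factor up to a constant, which avoids a logarithmic loss.

\begin{lemma}\label{lem:step}
For each $\eps\in(0,s^2]$ there are $k\le Cs^{5/2}\kappa^4\eps^{-1/2}$ and $D\in\R[u]$ such that
\[
1-D\in\T_k,\qquad D-\tfrac1{64}\in\T_k,\qquad D[u]+4\eps[0]\in\M_k(U).
\]
\end{lemma}

\begin{proof}
Put $N:=\kappa^2$ and $T:=\beta N$.

\emph{Step 1: univariate polynomials.} Let $\phi_0(t):=s\eps(t+\eps)^{-s-1}$. The function $\xi\mapsto(T\xi^2+\eps)^{1/2}$ is $\sqrt T$-Lipschitz and is at least $\sqrt\eps$. So Lemma~\ref{lem:cube}(i) applies in one variable to $\phi_0(T\xi^2)$, with $M=s+1$ and $B=\sqrt{T/\eps}$. Write the even part of the resulting polynomial as $\phi(T\xi^2)$. Then $\phi_0/2\le\phi\le2\phi_0$ on $[0,T]$. Define
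\[
\omega(t):=\int_0^1\phi(\rho t)\rho^{s-1}\,d\rho,\qquad\psi(t):=\int_t^T\phi(t')\,dt'.
\]
Both are polynomials of degree at most $d$, for an integer $1\le d\le Cs^2\sqrt{T/\eps}$. We have
\[
\int_0^1\phi_0(\rho t)\rho^{s-1}d\rho=(t+\eps)^{-s},\qquad\int_t^\infty\phi_0(t')\,dt'=\eps(t+\eps)^{-s}.
\]
Hence, on $[0,T]$,
\begin{equation}\label{eq:omega}
\tfrac12(t+\eps)^{-s}\le\omega(t)\le2(t+\eps)^{-s},\qquad0\le\psi(t)\le4\eps\,\omega(t).
\end{equation}

\emph{Step 2: an integral identity.} Let $h(w):=\max_{u\in U}w^\top u$ and $\Gamma:=\{h=1\}$. Let $\mu$ be the finite measure on $\Gamma$ for which Lebesgue measure equals $\rho^{s-1}d\rho\,d\mu(w)$ in the polar coordinates $\rho w$. For $\mu$-almost every $w$, the gradient $\nabla h(\rho w)=\nabla h(w)$ exists and lies in $U$. For $w\in\Gamma$ put $a_w(u):=1-w^\top u$. Then $\min_Ua_w=0$, and $a_w\le\beta\le T$ on $U$ because $-U\subseteq sU$.

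Let $\chi$ be a compactly supported Lipschitz function on $[0,\infty)$. The gradient of $w\mapsto\psi(h(w)-w^\top u)\chi(h(w))$ has integral zero over $\R^s$. In polar coordinates this reads
\[
\int_\Gamma\int_0^\infty\Bigl(\phi(\rho a_w)\chi(\rho)(u-\nabla h(w))+\psi(\rho a_w)\chi'(\rho)\nabla h(w)\Bigr)\rho^{s-1}d\rho\,d\mu(w)=0.
\]
Take $\chi$ equal to $1$ on $[0,1]$, equal to $0$ on $[1+\tau,\infty)$, and linear in between. Letting $\tau\to0$ gives
\[
\Lambda(u)\,u=\int_\Gamma(\omega+\psi)(a_w(u))\,\nabla h(w)\,d\mu(w),\qquad\Lambda(u):=\int_\Gamma\omega(a_w(u))\,d\mu(w).
\]
Consequently,
\begin{equation}\label{eq:identity}
\Lambda\cdot\bigl([u]+4\eps[0]\bigr)=\int_\Gamma\Bigl((\omega+\psi)(a_w)\,[\nabla h(w)]+(4\eps\omega-\psi)(a_w)\,[0]\Bigr)d\mu(w).
\end{equation}
By \eqref{eq:omega}, the Markov--Luk\'acs theorem and Lemma~\ref{lem:cones}, both coefficients in the integrand lie in $\T_{2d}$. So the vector \eqref{eq:identity} lies in $\M_{2d}(U)$.

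\emph{Step 3: passing from the cube to $U$.} Write $V=\sqrt\beta\,\xi$ with $\xi\in\R^N$, and regard $\mathcal C_{d'}$ as a subset of $\R[V]$. We claim that
\begin{equation}\label{eq:average}
\mathcal E(\mathcal C_{d'})\subseteq\T_{Nd'}\qquad(d'\ge1).
\end{equation}
By \eqref{eq:beta} and Lemma~\ref{lem:cones}(i), $\beta-H(u)_{ii}=c_i+\langle Z_i,H(u)\rangle$ with $c_i\ge0$ and $Z_i\succeq0$. On the set $\{V\mid VV^\top\in H(U)\}$ we therefore have
\[
\beta(1-\xi_{ij}^2)=c_i+\langle Z_i,VV^\top\rangle+\sum_{j'\ne j}V_{ij'}^2.
\]
The right-hand side is a quadratic SOS polynomial. By the Markov--Luk\'acs theorem, each element of $\mathcal C_{d'}$ agrees on this set with an SOS polynomial of degree at most $2Nd'$. The operator $\mathcal E$ uses only values on this set, so Lemma~\ref{lem:cones}(iv) gives \eqref{eq:average}.

\emph{Step 4: normalization.} Since $\min_Ua_w=0$ and $a_w(0)=1$, Lemma~\ref{lem:cones}(i) gives $a_w(u)=\langle Z_w,H(u)\rangle$ with $Z_w\succeq0$ and $\operatorname{tr}Z_w=1$. We take the $Z_w$ of least norm, which is semialgebraic and hence measurable in $w$. Put
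\[
\widetilde\Lambda(V):=\int_\Gamma\omega\bigl(\langle Z_w,VV^\top\rangle\bigr)d\mu(w),\qquad\Lambda_0(V):=\int_\Gamma\bigl(\langle Z_w,VV^\top\rangle+\eps\bigr)^{-s}d\mu(w).
\]
Then $\widetilde\Lambda$ is a polynomial of degree at most $2d$, and $\widetilde\Lambda(V)=\Lambda(u)$ whenever $VV^\top=H(u)$. For $\xi\in[-1,1]^N$ we have $0\le\langle Z_w,VV^\top\rangle\le T$. So \eqref{eq:omega} gives $\Lambda_0/2\le\widetilde\Lambda\le2\Lambda_0$ on the cube.

The function $(\|Z_w^{1/2}V\|_F^2+\eps)^{1/2}$ is $\sqrt\beta$-Lipschitz in $\xi$ and is at least $\sqrt\eps$. Hence $1/\Lambda_0$ satisfies the hypothesis of Lemma~\ref{lem:cube}(i), with $M=s$ and $B=\sqrt{\beta/\eps}$. Enlarging $d$ while keeping $d\le Cs^2\sqrt{T/\eps}$, we obtain $Y\in\mathcal C_d$ such that
\[
\tfrac1{32}\le\widetilde D:=\tfrac18Y\widetilde\Lambda\le\tfrac12\quad\text{on the cube}.
\]
By Lemma~\ref{lem:cube}(ii), $1-\widetilde D$ and $\widetilde D-\frac1{64}$ lie in $\mathcal C_{d'}$ with $d'\le Cd\sqrt N$.

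Set $D:=\mathcal E\widetilde D=\frac18\Lambda\,\mathcal EY$ and $k:=\max\{Nd',(N+2)d\}$. Then $k\le Cs^{5/2}\kappa^4\eps^{-1/2}$. By \eqref{eq:average}, both $1-D$ and $D-\frac1{64}$ lie in $\T_k$. Multiplying \eqref{eq:identity} by $\frac18\mathcal EY\in\T_{Nd}$ and adding $4\eps(1-D)[0]$ gives $D[u]+4\eps[0]\in\M_k(U)$.
\end{proof}

The last lemma places a simple polytope between $U$ and $Q$. Identity \eqref{eq:wachspress} is the classical one for Wachspress coordinates \cite{Wach,War}.

\begin{lemma}\label{lem:simple}
Suppose that {\rm(N)} holds, and let $Q\supseteq U$ be a polyhedron. Then there are $a_1,\ldots,a_L\in\T_1$ with the following properties.
\begin{itemize}
\item[(i)] The set $S:=\{a_1\ge0,\ldots,a_L\ge0\}$ is a polytope contained in $Q$. At each $u\in S$, the gradients $\nabla a_i$ with $i\in I(u):=\{i\mid a_i(u)=0\}$ are linearly independent.
\item[(ii)] There are constants $c_z>0$, indexed by the vertices $z$ of $S$, such that $D_z:=c_z\prod_{i\notin I(z)}a_i$ and $D:=\sum_zD_z$ satisfy
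\begin{equation}\label{eq:wachspress}
D[u]=\sum_zD_z[z],\qquad0<D<1\ \text{on }U.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) The cone $\T_1$ is closed and pointed. So each affine function defining $Q$ is a finite sum of elements of extreme rays of $\T_1$. Let $a_1,\ldots,a_{L'}$ generate the distinct rays that occur. Then $\{a_1\ge0,\ldots,a_{L'}\ge0\}\subseteq Q$.

For $u_0\in U$, the map $a\mapsto-\nabla a$ identifies the face $\{a\in\T_1\mid a(u_0)=0\}$ with the normal cone of $U$ at $u_0$. The $a_i$ that vanish at $u_0$ generate distinct extreme rays of this face. By (N), their gradients are linearly independent. The set $\Omega$ of points of $\R^s$ with this independence property is open, and it contains $U$.

Choose a polytope $\{a_{L'+1}\ge0,\ldots,a_L\ge0\}\subseteq\Omega$ whose defining functions are strictly positive on $U$. For every index set with linearly dependent gradients, fix one nontrivial relation $\sum_ic_i\nabla a_i=0$. If it involves only indices $i\le L'$, the functions concerned have no common zero in $\Omega$. Otherwise a common zero forces $\sum_ic_ia_i(0)=0$. These finitely many equations all fail after a small generic decrease of the constant terms of $a_{L'+1},\ldots,a_L$. This proves (i).

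(ii) Let $h_S$ be the support function of $S$, and let $u\in\operatorname{int}S$. The gradient of $w\mapsto\exp(w^\top u-h_S(w))$ has integral zero. Split the integral over the normal cones at the vertices, writing $w=-\sum_{i\in I(z)}t_i\nabla a_i$ with $t_i\ge0$. This gives
\[
\sum_z\frac{|\det(\nabla a_i)_{i\in I(z)}|}{\prod_{i\in I(z)}a_i(u)}\,(u-z)=0.
\]
Multiplying by $\prod_ia_i$ yields the identity in \eqref{eq:wachspress}. For each $u\in S$, some vertex $z$ has $I(u)\subseteq I(z)$, so $D(u)\ge D_z(u)>0$. A common rescaling of the $c_z$ makes $D<1$ on $U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coords}]
(i) Put $\gamma:=63/64$, $\eps_j:=s^2\gamma^{j/2}$ and $A:=s^{5/2}\kappa^4$. Start from Lemma~\ref{lem:restart}(i). For $j=1,2,\ldots$, apply Lemma~\ref{lem:restart}(ii) with the polynomial that Lemma~\ref{lem:step} provides for $\eps_j$. We obtain $[u]+e_j[0]\in\M_{k_j}(U)$, where
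\[
e_0=s^2,\quad k_0=1,\qquad e_j=4\eps_j+\gamma e_{j-1},\quad k_j\le k_{j-1}+CA\eps_j^{-1/2}.
\]
By induction, $e_j\le4\eps_j/(1-\sqrt\gamma)$. Summing a geometric series gives $k_j\le C_1A\eps_j^{-1/2}$ for an absolute constant $C_1$.

Fix $k\ge1$. If $k<C_1A\eps_0^{-1/2}$, then $s^2<(C_1A/k)^2$ and Lemma~\ref{lem:restart}(i) suffices. Otherwise take the largest $j$ with $C_1A\eps_j^{-1/2}\le k$. Then $k_j\le k$ and $\sqrt\gamma\,\eps_j<(C_1A/k)^2$. Hence $e_j\le CA^2/k^2$.

(ii) Take $D$ from Lemma~\ref{lem:simple}, and choose $\gamma_0\in(0,1)$ with $D>1-\gamma_0$ on $U$. By Lemma~\ref{lem:cones}(ii) and \eqref{eq:wachspress}, Lemma~\ref{lem:restart}(ii) applies with $\gamma_0$, with $\eta'=0$ and with some $k'$. Iterating gives $[u]+s^2\gamma_0^j[0]\in\M_{1+jk'}(Q)$ for all $j\ge0$. Take $j=\lfloor(k-1)/k'\rfloor$.

(iii) We keep the notation of Lemma~\ref{lem:simple}. We first find signed polynomial coordinates dominated by the $D_z$, and then make them nonnegative. For $P\in\T$ define
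\[
\I(P):=\{R\in\R[u]\mid cP\pm R\in\T\text{ for some }c>0\}.
\]
This is a vector space containing $P$. The identity
\begin{equation}\label{eq:product}
2(PP'\pm RR')=(P+R)(P'\pm R')+(P-R)(P'\mp R')
\end{equation}
shows that $\I(P)\I(P')\subseteq\I(PP')$. By Lemma~\ref{lem:cones}(ii), $\I(1)=\R[u]$. So every $\I(P)$ is an ideal, and hence so is
\[
\mathcal J:=\Bigl\{R\in\R[u]\ \Big|\ R\cdot[u]=\sum_zR_z[z]\text{ for some }R_z\in\I(D_z)\Bigr\}.
\]

We claim that $1\in\mathcal J$. Otherwise $\mathcal J$ lies in a maximal ideal $\mathfrak m$. Put
\[
E:=\{i\mid\I(a_i)\subseteq\mathfrak m\},\qquad U_i:=\{u\in U\mid a_i(u)=0\}.
\]
By Lemma~\ref{lem:cones}(iii), $\mathfrak m$ contains every affine function that vanishes on some $U_i$ with $i\in E$. The real span of these functions does not contain $1$, so they have a common real zero. Thus the faces $U_i$, $i\in E$, are nonempty and their affine hulls have a common point. By (A), there is $u_0\in U$ with $E\subseteq I(u_0)$. This also holds trivially if $E=\varnothing$.

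By linear independence at $u_0$, for each $E'\subseteq E$ the face $S_{E'}:=\{u\in S\mid E'\subseteq I(u)\}$ has dimension $s-|E'|$. Choose $s+1-|E|$ affinely independent vertices of $S_E$. For each $i\in E$, choose also a vertex $z_i$ of $S_{E\setminus\{i\}}$ with $a_i(z_i)>0$. Applying the functions $a_i$, $i\in E$, shows that these $s+1$ vertices are affinely independent. Let $[u]=\sum_zb_z(u)[z]$ be the expansion in the chosen vertices. Applying $a_i$ to it gives $b_{z_i}=a_i/a_i(z_i)$. So every chosen vertex satisfies
\[
b_z\in\I\Bigl(\prod_{i\in E\setminus I(z)}a_i\Bigr),
\]
where the product is empty for $z\in S_E$. For $i\notin E$ pick $P_i\in\I(a_i)\setminus\mathfrak m$, and let $R:=\prod_{i\notin E}P_i$. Then $Rb_z\in\I(D_z)$ for every chosen $z$. Hence $R\in\mathcal J\subseteq\mathfrak m$, which is impossible because $\mathfrak m$ is prime. This proves the claim.

We can now write $[u]=\sum_zR_z[z]$ with $cD_z\pm R_z\in\T$ for some $c>0$. Choose $J\ge1$ such that $(1-D)^J<1/c$ on $U$, and set
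\[
\lambda_z:=D_z\sum_{j=0}^{J-1}(1-D)^j+(1-D)^JR_z.
\]
Since $D\sum_{j<J}(1-D)^j+(1-D)^J=1$, identity \eqref{eq:wachspress} gives $\sum_z\lambda_z[z]=[u]$. By Lemma~\ref{lem:cones}(ii), $1/c\pm(1-D)^J\in\T$. So \eqref{eq:product} gives $D_z+(1-D)^JR_z\in\T$. The remaining terms of $\lambda_z$ lie in $\T$ because $1-D\in\T$. Hence every $\lambda_z$ lies in $\T$. The vertices $z$ lie in $Q$, so the proof is complete.
\end{proof}

\section{Moment-SDP Formulations and Their Exactness}\label{sect:4}

A polynomial $P\in\R[x]$ is SOS-convex if $z^\top\nabla^2P(x)z\in\Sigma[x,z]$. Choose $d_0\ge1$ so that all $f_r$ and $g_j$ have degree at most $2d_0$ in $x$. A vector $\mm=(m_\nu)_{|\nu|\le2d_0}$ defines a linear functional by $L_\mm(x^\nu):=m_\nu$. We write
\[
M_{d_0}(\mm):=(m_{\nu+\nu'})_{|\nu|,|\nu'|\le d_0},\qquad x(\mm):=(L_\mm(x_i))_{i=1}^n,\qquad\mm^x:=(x^\nu)_{|\nu|\le2d_0}.
\]
For $k\ge1$ and $\alpha\in\R^p_{++}$, let $\val_k(\alpha)$ be the optimal value of the SDP
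\begin{align*}
\inf_{\mm,\ y\in\R[u]_k^m,\ t\in\R^p}\quad&\alpha^\top t\tag{$\mathrm{FTCP}_\alpha^k$}\label{SDP}\\
\text{s.t.}\quad&t_r-L_\mm(f_r(\cdot,u))-v_r^\top y(u)\in\T_k,\quad r=1,\ldots,p,\\
&-L_\mm(g_j(\cdot,u))-\theta_j^\top y(u)\in\T_k,\quad j=1,\ldots,q,\\
&m_{\mathbf0}=1,\quad M_{d_0}(\mm)\succeq0.
\end{align*}
For $k=1$, inserting Lemma~\ref{lem:cones}(i), comparing coefficients and eliminating $t$ gives the moment-SDP of \cite{JHY}.

We say that the Slater condition holds if there are $\bar x\in\R^n$, a bounded rule $\bar y$ and $\delta>0$ with
\begin{equation}\label{eq:slater}
g_j(\bar x,u)+\theta_j^\top\bar y(u)\le-\delta,\quad j=1,\ldots,q,\ \forall u\in U.
\end{equation}
This is implied by the Slater condition of \cite{JHY}, in which $\bar y$ must be affine.

\begin{lemma}[{\cite[Theorem~2.6]{Las}}]\label{lem:jensen}
Let $P\in\R[x]_{2d_0}$ be SOS-convex. If $m_{\mathbf0}=1$ and $M_{d_0}(\mm)\succeq0$, then $P(x(\mm))\le L_\mm(P)$.
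\end{lemma}

The next lemma turns coordinates into certified decision rules.

\begin{lemma}\label{lem:transfer}
Let $[u]+\eta[0]\in\M_k(Q)$ with $\eta\ge0$. Let $a_j$ be finitely many affine functions with $|a_j(u)-a_j(0)|\le\Delta$ on $U$, and let $b_j\in\R^m$. Suppose that for each $u\in Q$ the system $a_j(u)+b_j^\top y\ge0$ (all $j$) has a solution $y\in\R^m$. Then there is $y\in\R[u]_k^m$ such that $a_j+b_j^\top y+\eta\Delta\in\T_k$ for all $j$.
\end{lemma}

\begin{proof}
Take $\lambda_i$ and $z_i$ as in \eqref{eq:coords}, and let $y^i$ solve the system at $z_i$. Put $y(u):=(1+\eta)^{-1}\sum_i\lambda_i(u)y^i$. Then
\begin{align*}
a_j(u)+b_j^\top y(u)+\eta\Delta={}&\sum_i\frac{a_j(z_i)+b_j^\top y^i}{1+\eta}\,\lambda_i(u)\\
&+\eta\Bigl(\Delta+\frac{a_j(u)-a_j(0)}{1+\eta}\Bigr).
\end{align*}
The sum lies in $\T_k$, and the last term lies in $\T_1$.
\end{proof}

We now state the main result.

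\begin{theorem}[Exactness, recovery and convergence]\label{thm:main}
Suppose that all $f_r(\cdot,u)$ and $g_j(\cdot,u)$ are SOS-convex for every $u\in U$.

\smallskip\noindent
{\rm(i)} Every feasible point $(\mm,y,t)$ of \eqref{SDP} satisfies $(x(\mm),y)\in\mathcal F$ and $F(x(\mm),y)\le t$. Hence
\[
\val_1(\alpha)\ge\val_2(\alpha)\ge\cdots\ge\val(\alpha).
\]
If $\val_k(\alpha)=\val(\alpha)$ and $(\mm,y,t)$ is optimal, then $(x(\mm),y)$ is a Geoffrion properly efficient solution of \eqref{FTCP}.

\smallskip\noindent
{\rm(ii)} Suppose that {\rm(N)} and {\rm(A)} hold. For each $(x^*,y^*)\in\mathcal F$ there is a polynomial rule $y$ such that $(\mm^{x^*},y,F(x^*,y^*))$ is feasible for \eqref{SDP} for all large $k$. In particular, whenever \eqref{FTCPa} has an optimal solution,
\[
\val_k(\alpha)=\val(\alpha)\quad\text{for all large }k.
\]
If $(x^*,y^*)$ is Geoffrion properly efficient, then $F(x^*,y)=F(x^*,y^*)$, and the point above is optimal for \eqref{SDP} for some $\alpha\in\R^p_{++}$ and all large $k$.

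\smallskip\noindent
{\rm(iii)} Suppose that \eqref{eq:slater} holds. Then $\val_k(\alpha)\to\val(\alpha)$. Suppose further that $(x^*,y^*)$ solves \eqref{FTCPa}. Let $\Delta$ bound all $|f_r(x,u)-f_r(x,0)|$ and $|g_j(x,u)-g_j(x,0)|$ for $u\in U$ and $x\in\{x^*,\bar x\}$. Let $\eta_k=C_0s^5\kappa^8k^{-2}$. Then, whenever $\eta_k\Delta\le\delta$,
\[
0\le\val_k(\alpha)-\val(\alpha)\le\eta_k\Delta\left(\|\alpha\|_1+\frac{\alpha^\top F(\bar x,\bar y)-\val(\alpha)}\delta\right).
\]

\smallskip\noindent
{\rm(iv)} Suppose that \eqref{eq:slater} and {\rm(N)} hold and that \eqref{FTCPa} has an optimal solution. Then $\val_k(\alpha)-\val(\alpha)=O(\gamma^k)$ as $k\to\infty$, for some $\gamma\in(0,1)$.
\end{theorem}

\begin{proof}
(i) Elements of $\T_k$ are nonnegative on $U$. So Lemma~\ref{lem:jensen}, applied for each $u\in U$, gives the first claim. The inequalities follow because the cones $\T_k$ are nested. In the last case $\alpha^\top F(x(\mm),y)\le\alpha^\top t=\val(\alpha)$, and Proposition~\ref{prop:geoffrion} applies.

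(ii) Put $t^*:=F(x^*,y^*)$. Let $Q^*$ be the set of $u\in\R^s$ for which the system
\[
f_r(x^*,u)+v_r^\top y\le t_r^*\ \ (\text{all }r),\qquad g_j(x^*,u)+\theta_j^\top y\le0\ \ (\text{all }j)
\]
has a solution $y\in\R^m$. This set is a projection of a polyhedron, so it is a polyhedron. It contains $U$. Theorem~\ref{thm:coords}(iii) and Lemma~\ref{lem:transfer} with $\eta=0$ give the required rule $y$.

If $(x^*,y^*)$ solves \eqref{FTCPa}, the resulting feasible point has value $\val(\alpha)$. By (i), it is optimal and $\val_k(\alpha)=\val(\alpha)$. Moreover, $F(x^*,y)\le t^*$ and $\alpha^\top F(x^*,y)\ge\alpha^\top t^*$, so $F(x^*,y)=t^*$. By Proposition~\ref{prop:geoffrion}, this covers every Geoffrion properly efficient solution.

(iii) Let $(x^*,y^*)$ first be any point of $\mathcal F$, and define $t^*$, $Q^*$ and $\Delta$ as above. Put $\bar t:=F(\bar x,\bar y)$. Define the polyhedron $\bar Q\supseteq U$ in the same way as $Q^*$, with $\bar x,\bar t,-\delta$ in place of $x^*,t^*,0$. Let $Q:=Q^*\cap\bar Q$.

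Suppose that $[u]+\eta[0]\in\M_k(Q)$ with $\eta\ge0$, and that $\tau:=\eta\Delta/\delta\le1$. Set
\[
\mm:=(1-\tau)\mm^{x^*}+\tau\mm^{\bar x},\qquad t:=(1-\tau)t^*+\tau\bar t.
\]
For each $u\in Q$, the same convex combination of solutions of the two systems gives $y\in\R^m$ with
\[
L_\mm(f_r(\cdot,u))+v_r^\top y\le t_r,\qquad L_\mm(g_j(\cdot,u))+\theta_j^\top y\le-\tau\delta=-\eta\Delta.
\]
By Lemma~\ref{lem:transfer}, there is a rule $y\in\R[u]_k^m$ for which $(\mm,y,t+\eta\Delta(1,\ldots,1))$ is feasible for \eqref{SDP}. Therefore
\begin{equation}\label{eq:bound}
\val_k(\alpha)\le\alpha^\top t^*+\eta\Delta\Bigl(\|\alpha\|_1+\frac{\alpha^\top(\bar t-t^*)}\delta\Bigr).
\end{equation}
By Theorem~\ref{thm:coords}(i), we may take $\eta=\eta_k$ once $\eta_k\Delta\le\delta$. Letting $k\to\infty$ and then taking the infimum over $(x^*,y^*)$ proves convergence. For an optimal $(x^*,y^*)$, \eqref{eq:bound} is the stated estimate.

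(iv) Apply Theorem~\ref{thm:coords}(ii) to the polyhedron $Q$, which does not depend on $k$, and use \eqref{eq:bound} with $\eta=c\gamma^k$.
\end{proof}

The next theorem shows that the conditions and rates cannot be improved. Its first construction is a quantitative form of the failure of Riesz decomposition in nonsimplicial cones \cite{NP}, which is used for affine rules in \cite{Lec}. Simple vertices play a related role for local affine rules in \cite{DH}. The second construction quantifies an obstruction to polynomial coordinates that appears for polytopes in \cite{Wach,AMP}.

\begin{theorem}[Sharpness]\label{thm:lower}
Let $p\ge1$, and suppose that {\rm(N)} or {\rm(A)} fails. Then there is an instance of \eqref{FTCP} over $U$ with affine data, $n=1$ and $F_r(x,y)=x$ for all $r$. It satisfies \eqref{eq:slater}, and its least feasible value of $x$ is $0$. It can be chosen so that, for some $c>0$, every feasible pair $(x,y)$ with $y\in\R[u]_k^m$ and $k\ge1$ satisfies
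\begin{itemize}
\item[(i)] $x\ge ck^{-2}$, if {\rm(N)} fails;
\item[(ii)] $x\ge c\gamma^k$ for a fixed $\gamma\in(0,1)$, if {\rm(A)} fails.
\end{itemize}
\end{theorem}

\begin{proof}
Take $f_r=x$ and $v_r=0$. Every constraint below has $x$ as its right-hand side, so \eqref{eq:slater} holds with $\bar y=0$ and $\bar x$ large.

(i) Choose $u_0\in U$ such that $\mathcal N:=\{a\in\T_1\mid a(u_0)=0\}$ is not simplicial. This cone is closed and pointed, so some finite family of its distinct extreme rays is linearly dependent. Separating the signs in a dependence relation gives
\[
a_0\le a_1+\cdots+a_J\quad\text{on }U,
\]
where each $a_i$ generates an extreme ray of $\mathcal N$ and none of $a_1,\ldots,a_J$ is proportional to $a_0$. Choose such an inequality with $J$ minimal. Then $J\ge1$. Put $a':=a_2+\cdots+a_J$, take $m=1$, and impose
\begin{equation}\label{eq:four}
-y\le x,\quad y-a_0(u)\le x,\quad y-a_1(u)\le x,\quad a_0(u)-a'(u)-y\le x.
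\end{equation}
At $u_0$ these constraints give $|y(u_0)|\le x$, so $x\ge0$. The pair $x=0$, $y=\min\{a_0,a_1\}$ is feasible.

No affine rule is feasible with $x=0$. For such a rule, $y$, $a_0-y$ and $a_1-y$ would all lie in $\mathcal N$. Then $y$ would lie on two distinct extreme rays, so $y=0$. This gives $a_0\le a'$ on $U$, contrary to the minimality of $J$.

Suppose that the claimed bound fails. Then there are feasible pairs $(x_j,y_j)$ and integers $k_j\ge\max\{1,\deg y_j\}$ with $k_j^2x_j\to0$. For $u\in U$, consider the polynomial
\[
P_{j,u}(\tau):=\frac{y_j(u_0+\tau(u-u_0))-y_j(u_0)}\tau.
\]
Every $a\in\mathcal N$ satisfies $a(u_0+\tau(u-u_0))=\tau a(u)$, and $|y_j(u_0)|\le x_j$. Hence, for $\tau\in(0,1]$, the number $P_{j,u}(\tau)$ satisfies \eqref{eq:four} at $u$ with $2x_j/\tau$ in place of $x$. In particular,
\[
|P_{j,u}(\tau)|\le\max_Ua_0+8k_j^2x_j\qquad\text{for }\tau\in[1/(4k_j^2),1].
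\]
By Markov's inequality, $P_{j,u}$ varies by at most $\frac12\max_{[0,1]}|P_{j,u}|$ on $[0,1/(4k_j^2)]$. Therefore
\[
\max_{[0,1]}|P_{j,u}|\le2\max_Ua_0+16k_j^2x_j\le B
\]
for some $B$ independent of $j$ and $u$. So the affine functions $u\mapsto P_{j,u}(0)=\nabla y_j(u_0)^\top(u-u_0)$ are uniformly bounded on $U$. Along a subsequence they converge to an affine function $y_\infty$.

Choose $\tau_j\in(0,1]$ with $x_j/\tau_j\to0$ and $k_j^2\tau_j\to0$. Markov's inequality gives $|P_{j,u}(\tau_j)-P_{j,u}(0)|\le2Bk_j^2\tau_j\to0$. Thus $y_\infty$ satisfies \eqref{eq:four} on $U$ with $x=0$, a contradiction.

(ii) There are $a_1,\ldots,a_m\in\T_1$ whose faces $U_i:=\{u\in U\mid a_i(u)=0\}$ have empty intersection, while their affine hulls share a point $\tilde u$. After scaling, $\sum_ia_i\ge1$ on $U$. Impose
\[
-y_i\le x,\qquad y_i-a_i(u)\le x\quad(i=1,\ldots,m),\qquad\pm\Bigl(\sum_iy_i-1\Bigr)\le x.
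\]
These constraints force $x\ge0$. The pair $x=0$, $y_i=a_i/\sum_{i'}a_{i'}$ is feasible.

Let $K$ be one of the sets $U,U_1,\ldots,U_m$. Either $\tilde u\in K$, or some line through $\tilde u$ meets $K$ in a segment of positive length. By Chebyshev's inequality, there is $\Theta>1$ such that $|P(\tilde u)|\le\Theta^k\max_K|P|$ for all these $K$, all $k$ and all $P\in\R[u]_k$. A feasible rule satisfies $|y_i|\le x$ on $U_i$ and $|\sum_iy_i-1|\le x$ on $U$. If its degree is at most $k$, it follows that
\[
1\le\Bigl|\sum_iy_i(\tilde u)-1\Bigr|+\sum_i|y_i(\tilde u)|\le(m+1)\Theta^kx.\qedhere
\]
\end{proof}

By Theorem~\ref{thm:main}(i), these lower bounds pass to \eqref{SDP}. We obtain the following classification.

\begin{corollary}\label{cor:three}
Fix $U$. Consider all instances and weights with SOS-convex data for which \eqref{eq:slater} holds and \eqref{FTCPa} has an optimal solution. The error $\val_k(\alpha)-\val(\alpha)$ behaves as follows.
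\begin{itemize}
\item[(i)] If {\rm(N)} and {\rm(A)} hold, it always vanishes for large $k$.
\item[(ii)] If {\rm(N)} holds and {\rm(A)} fails, it always decays at least geometrically. For some instance it is bounded below by a positive geometric sequence.
\item[(iii)] If {\rm(N)} fails, it is always $O(k^{-2})$. For some instance it has exact order $k^{-2}$.
\end{itemize}
\end{corollary}

All three cases occur among standard uncertainty sets.

\begin{example}
An ellipsoid satisfies (N) and (A), since its nonzero normal cones are rays and its nonempty proper faces are points. Both conditions also hold for an intersection of ellipsoids whose active constraints have linearly independent gradients at every point. They hold for simplices, as one sees in barycentric coordinates. They pass to Cartesian products, because the normal cones and exposed faces of a product are products. So Theorem~\ref{thm:main}(ii) applies to all these sets, including the ellipse and the disc in the examples of \cite{JHY}.

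Now consider the budget set $\{u\in[0,1]^s\mid\sum_\ell u_\ell\le b\}$ with $1<b<s$, written before translation. The edge $u_2=\cdots=u_s=0$ and the facet $\sum_\ell u_\ell=b$ are disjoint, but their affine hulls contain $(b,0,\ldots,0)$. So (A) fails. If $b$ is not an integer, the polytope is simple, and case (ii) of Corollary~\ref{cor:three} applies. If $b$ is an integer, a vertex with $b$ entries equal to one lies on $s+1$ facets, and case (iii) applies.
\end{example}

The last example shows the gain over the affine formulation.

\begin{example}
Let $U$ be the unit ball, with $H(u)=\left(\begin{smallmatrix}1&u^\top\\u&I\end{smallmatrix}\right)$. Take $n=m=s$ and consider
\begin{align*}
\min_{x,\ y(\cdot)}\quad&\Bigl(\sup_{u\in U}\sum_{i=1}^sy_i(u),\ \sum_{i=1}^s(x_i-1)^4\Bigr)\\
\text{s.t.}\quad&\pm u_ix_i-y_i(u)\le0,\quad i=1,\ldots,s,\ \forall u\in U.
\end{align*}
Fix $x\ne0$. Every feasible rule has first objective at least $\max_U\sum_i|u_ix_i|=\|x\|$. A feasible affine rule has $y_i(0)\ge|x_i|$, by averaging its values at the $i$-th unit vector and its negative. So the best affine value is $\|x\|_1$.

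The quadratic rule $y_i(u):=(\|x\|^2u_i^2+x_i^2)/(2\|x\|)$ satisfies
\[
y_i(u)\pm u_ix_i=\frac{(\|x\|u_i\pm x_i)^2}{2\|x\|},\qquad\|x\|-\sum_iy_i(u)=\frac{\|x\|}2\,[-u]^\top H(u)[-u].
\]
All these polynomials lie in $\T_3$. For $x=0$ take $y=0$. Hence $\val_3(\alpha)=\val(\alpha)$ for every $\alpha$. By symmetry and convexity, the efficient frontier is
\[
\{(\sqrt s\,\xi,\ s(1-\xi)^4)\mid0\le\xi\le1\}.
\]
With affine rules, the first coordinate is $s\xi$ instead of $\sqrt s\,\xi$.
\end{example}

\section{Conclusion}\label{sect:5}

We removed the affine restriction from the moment-SDP approach of \cite{JHY}. Exactness at a finite level and recovery of Geoffrion properly efficient solutions extend to the fully adjustable problem, for all SOS-convex data, precisely when the uncertainty set satisfies (N) and (A). For every other set, the worst-case convergence under a Slater condition is geometric or of exact order $k^{-2}$, according to whether (N) holds. We give no a priori bound on the level at which exactness occurs, and we do not claim that the powers of $s$ and $\kappa$ in the error bound are optimal.

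\end{document}
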